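# First-order regret bounds and almost linear time for online local learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online local learning, a learner repeatedly predicts labels, from a set of size $L$, for a pair of items chosen among $n$. Awasthi, Charikar, Lai and Risteski (2015) showed that solving a semidefinite program in each of the $T$ rounds gives regret $O(\sqrt{nLT})$. They also showed that the exponent of $L$ is optimal if planted clique is hard. We improve their upper bound in two ways.

First, we replace $T$ by the loss $\mathrm{OPT}$ of the best labeling. A polynomial time learner has loss at most $(1+\epsilon)\mathrm{OPT}+12nL/\epsilon$, which gives regret $O(\sqrt{nL\cdot\mathrm{OPT}}+nL)$.

Second, and this is our main result, we remove the semidefinite program. We obtain the same guarantee, up to a polylogarithmic factor in the additive term, in amortized time $\mathrm{poly}(L/\epsilon)\,T^{\delta}$ per round, for any constant $\delta>0$. This time does not depend on $n$.

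Finally, under the same planted clique conjecture, we show that the additive term cannot be lowered to $nL^{1-\delta}/\epsilon$. This holds for all polynomially bounded $n\ge L$ and $1/\epsilon$.

## 1 Introduction

In prediction with expert advice, the weighted majority algorithm (Littlestone and Warmuth, 1994) loses at most $1+\epsilon$ times as much as the best of $N$ experts, plus $O(\epsilon^{-1}\log N)$. Such a guarantee is called *first-order*: the regret is governed by the loss of the best expert, however long the game lasts. When the experts are combinatorial objects, $N$ is exponential, and one has to ask how much of this guarantee an efficient learner can keep.

Online local learning (Christiano, 2014) poses this question for labelings, and includes online max cut and online gambling. There are $n$ items and $L\ge2$ labels. In round $t\in[T]$ the learner is shown two items $i_t,j_t$ and chooses a distribution $\pi_t$ on $[L]^2$, from which its prediction is drawn. The adversary then reveals a loss function $\ell_t:[L]^2\to[0,1]$. We write
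$$\mathrm{ALG}=\sum_{t=1}^T\langle\pi_t,\ell_t\rangle,\qquad \mathrm{OPT}=\min_{x\in[L]^n}\sum_{t=1}^T\ell_t(x_{i_t},x_{j_t}),$$
and call $\mathrm{ALG}-\mathrm{OPT}$ the regret. Payoffs in $[-1,1]$ give the same problem after an affine change. We assume $i_t\ne j_t$, which can be arranged by duplicating every item.

Christiano obtained regret $O(\sqrt{nL^3T})$ in polynomial time, using Follow-the-regularized-leader with a log-determinantal regularizer. Awasthi et al. (2015) sharpened the analysis to $O(\sqrt{nLT})$. They also ruled out $\sqrt{nL^{1-\delta}T}$ under the planted clique conjecture, using instances with $n\approx L$ and $T\approx n^2$. For the related problem of online matrix prediction, there are regret bounds by Hazan et al. (2012) and Moridomi et al. (2018), and mistake bounds by Herbster et al. (2016).

The $O(\sqrt{nLT})$ theorem has two weaknesses. The bound grows with $T$ even when some labeling is perfect. Also, every round requires optimizing over $nL\times nL$ matrices, although the round concerns only two items. Sketching methods for matrix learning (Allen-Zhu and Li, 2017; Carmon et al., 2019) avoid full matrix decompositions, but still multiply by the whole accumulated matrix in each round.

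We address both weaknesses. The lower bound identifies the guarantee to aim for.

**Theorem 1** *(Informal).* If planted clique is hard, no polynomial time learner has loss $(1+\epsilon)\mathrm{OPT}+nL^{1-\delta}/\epsilon$, for any polynomially bounded $n\ge L$ and $1/\epsilon$.

We match it by changing how the semidefinite solution is turned into a prediction.

**Theorem 2** *(Informal).* A polynomial time learner has loss at most $(1+\epsilon)\mathrm{OPT}+12nL/\epsilon$.

Our main theorem gets nearly the same guarantee with much cheaper rounds.

**Theorem 3** *(Informal).* For every constant $\delta>0$, a randomized learner has loss at most $(1+\epsilon)\mathrm{OPT}+\tilde O(nL/\epsilon)$ against adaptive adversaries. Its amortized time per round is $\tilde O(L^6\epsilon^{-2}T^\delta)$.

Here $\tilde O$ hides a factor $(\log LT)^{O(1/\delta)}$. After tuning $\epsilon$, Theorem 2 gives regret $O(\sqrt{nL\cdot\mathrm{OPT}}+nL)$. Since regret never exceeds $T$, this implies the $O(\sqrt{nLT})$ bound, and it is asymptotically smaller whenever $\mathrm{OPT}+nL=o(T)$.

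Theorem 3 pays a polylogarithmic factor for speed. For fixed $L$ and $\epsilon$, it reaches average regret $\epsilon$ after $n^{1+o(1)}$ rounds, and spends time $n^{1+o(1)}$ on all these rounds together. This is less than the size of a single iterate of the earlier algorithm. Offline, the corresponding semidefinite programs can be solved approximately in nearly linear time (Arora and Kale, 2007; Steurer, 2010). We know of no earlier online algorithm with near-optimal regret and per-round time sublinear in $n$, even for max cut.

### 1.1 Techniques

Both learners produce a matrix of *signed* scores for the label pairs. They predict in proportion to the positive scores, and ignore the losses of all other pairs. The prediction rule is that of regret matching (Blackwell, 1956; Hart and Mas-Colell, 2000). Discarding unlikely actions to obtain first-order bounds goes back to Allenberg et al. (2006). In Theorem 2, the score is the pseudo-distribution minus the weights that appear in the variance term of the log-determinant. The variance term then cancels.

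For Theorem 3, we reduce learning to keeping a sum of sparse matrices small in operator norm. Matrix multiplicative weights (Tsuda et al., 2005; Arora and Kale, 2007) does this, but needs a new matrix exponential in every round. We instead keep exponentials at a few time scales and rebuild each one rarely, as in the dynamization method of Bentley and Saxe (1980).

Between rebuilds, a stale exponential is corrected by a quadratic polynomial in the recent updates, which can be maintained locally. This correction is valid only if the recent updates have small norm, and the next finer scale guarantees that they do. From earlier work we take the Gaussian sketches of Arora and Kale, and the variance-compensated exponent used in matrix martingale inequalities (Oliveira, 2009; Tropp, 2011).

The linear dependence on $L$ needs one more step. The variance accumulated at an item may concentrate in a few directions of $\mathbb R^L$. We move only those directions to new coordinates, and show that this at most doubles the squared norm of the vector encoding a labeling.

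The lower bound adapts the partitioning reduction of Awasthi et al. We add noisy repetition to handle small $\epsilon$, and independent planted copies to handle large $n$.

### 1.2 The planted clique problem

Let $G(N,1/2,k)$ denote $G(N,1/2)$ with a clique added on $k$ uniformly random vertices. Only Theorem 1 uses the following conjecture.

**Conjecture 1.** For every constant $\zeta>0$, no polynomial time algorithm distinguishes $G(N,1/2)$ from $G(N,1/2,N^{1/2-\zeta})$ with success probability $4/5$ in both cases.

## 2 Computational lower bounds on achievable loss

We start with the lower bound. Labels will be vertices of a graph, and the test will count how often the learner predicts a non-edge.

**Theorem 1.** *Fix $\delta\in(0,1)$. Let $n=n(L)\ge L$ and $\epsilon=\epsilon(L)\in(0,1]$ be efficiently computable, with $n$ and $1/\epsilon$ polynomially bounded in $L$. Suppose a learner runs in time $\mathrm{poly}(n,L,T)$ and, for all large $L$ and every fixed sequence of rounds, satisfies*
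$$\mathbb E[\mathrm{ALG}]\le(1+\epsilon)\mathrm{OPT}+nL^{1-\delta}/\epsilon.$$
*Then Conjecture 1 fails for $\zeta=\delta/16$. When $\epsilon=1$, the guarantee is needed only on sequences with $\mathrm{OPT}=0$.*

*Proof.* Given a graph on $N$ vertices, set
$$L=\lceil N^{1/2+2\zeta}\rceil,\quad n_0=\lfloor N/L\rfloor,\quad m=\lfloor n/n_0\rfloor,\quad \beta=\min(1,200\epsilon),\quad r=\lceil 1/(4\beta^2)\rceil.$$
Then $m\ge1$ and $n_0=\omega(L^{1-\delta})$.

Form a list of $m$ graphs. Put the input in a uniformly random position, and fill the other positions with independent samples of $G(N,1/2,N^{1/2-\zeta})$. In each graph, fix $n_0$ disjoint groups of $L$ vertices. Each group is an item whose labels are its vertices.

Query every pair of groups belonging to the same graph in $r$ consecutive rounds, so that $T=mr\binom{n_0}2$. For the queried pair, let $s(a,b)=1$ if $a,b$ are adjacent and $s(a,b)=-1$ otherwise. The loss is
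$$\ell_t(a,b)=\tfrac12\bigl(1-\xi_t\,s(a,b)\bigr),$$
where the $\xi_t$ are independent signs of mean $\beta$. Among the rounds on the input graph, let $\phi$ be the fraction in which the learner predicts a non-edge. We answer *planted* if $\phi<1/5$.

Suppose the input is random. Fix a pair of its groups, and condition on all rounds before this pair and on the set $\{s,-s\}$. The learner's only information about which matrix is $s$ consists of at most $r-1$ independent signs, of mean $\beta$ in one case and $-\beta$ in the other. The Hellinger bound shows that these two distributions have total variation distance at most
$$\sqrt{1-(1-\beta^2)^{r-1}}\le\beta\sqrt{r-1}\le1/2.$$
So, given the earlier pairs, each prediction on this pair is a non-edge with probability at least $1/4$. Azuma's inequality over the $\binom{n_0}2$ pairs gives $\phi\ge1/5$ with probability $1-o(1)$.

Suppose now that the input is planted. Except with probability $ne^{-N^\zeta}=o(1)$, every group in every graph contains a clique vertex. Condition on such graphs. The labeling by clique vertices has expected loss $(1-\beta)T/2$. The learner's expected loss exceeds this by $\beta$ times its expected number of non-edge predictions.

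The $m$ graphs are independent and identically distributed, so the position of the input is independent of the game. Therefore
$$\mathbb E[\phi]\le\frac{\epsilon(1-\beta)}{2\beta}+\frac{nL^{1-\delta}}{\epsilon\beta T}+o(1)\le\frac1{400}+o(1).$$
The last step uses $\epsilon\beta r\ge1/800$, which gives $\epsilon\beta T=\Omega(nn_0)$. By Markov's inequality, we answer *planted* with probability at least $79/80-o(1)$.

Finally, if $\epsilon=1$ then $\beta=1$, and the labeling by clique vertices has loss zero. ∎

## 3 First-order analysis of the log-determinantal regularizer

We now turn to the upper bounds. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|A|$ is the matrix of absolute values of the entries of $A$.

**Theorem 2.** *For every $\epsilon\in(0,1]$ there is a polynomial time learner such that, on every sequence of rounds,*
$$\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+12nL/\epsilon.$$

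### 3.1 Predicting from signed scores

Let $Y\in\mathbb R^{L\times L}$, and let $Y_+$ be its entrywise positive part. To *predict from $Y$* means to choose $\pi$ proportional to $Y_+$, or uniform if $Y_+=0$. Once the loss $\ell$ is revealed, we put
$$\bar\ell=\langle\pi,\ell\rangle,\qquad g(a,b)=\ell(a,b)\cdot\mathbf 1[Y(a,b)>0].$$
We call $g$ the *truncated loss*. It satisfies $0\le g\le\ell$ and
$$\langle Y,g\rangle=\bar\ell\sum_{a,b}Y_+(a,b)\ \ge\ \bar\ell\sum_{a,b}Y(a,b).\tag{1}$$

### 3.2 Bounding the loss

*Proof of Theorem 2.* Let $\mathcal K$ be the set of positive semidefinite $nL\times nL$ matrices $M$ with nonnegative entries, in which every $L\times L$ block $M_{ij}$ sums to $1$ and every $M_{ii}$ is diagonal. It contains the moment matrix of every labeling. We use Christiano's regularizer $\mathcal R(M)=\ln\det(I+LM)$. Since $\operatorname{tr}(I+LM)=2nL$, we have $0\le\mathcal R\le nL\ln2$ on $\mathcal K$.

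Put $\eta=\epsilon/8$. In round $t$, let $M_t$ minimize
$$f_t(M)=\eta\sum_{s<t}\langle g_s,M_{i_sj_s}\rangle-\mathcal R(M)$$
over $\mathcal K$. Write $(i,j)=(i_t,j_t)$ and $C=M_t+I/L$. Then $C_{ii}=2\operatorname{diag}(\nu_i)$ and $C_{jj}=2\operatorname{diag}(\nu_j)$ for probability vectors $\nu_i,\nu_j$. The learner predicts from
$$Y_t=(M_t)_{ij}-4\eta\,\nu_i\nu_j^\top,$$
and $g_t$ is the resulting truncated loss.

Take any $M=M_t+\Delta\in\mathcal K$. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $C^{-1/2}\Delta C^{-1/2}$, all of which exceed $-1$, and let $\rho$ be its Frobenius norm. First-order optimality of $M_t$ gives
$$f_t(M)-f_t(M_t)\ge\sum_q\bigl(\lambda_q-\ln(1+\lambda_q)\bigr)=\sum_q\int_0^1\frac{y\lambda_q^2}{1+y\lambda_q}\,dy\ge\rho-\ln(1+\rho).$$

Let $\hat g$ have $g_t$ in block $(i,j)$ and zeros elsewhere, and put $z=\eta\|C^{1/2}\hat gC^{1/2}\|_F$. By Cauchy–Schwarz, $\eta|\langle g_t,\Delta_{ij}\rangle|\le z\rho$. Moreover,
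$$z^2=\eta^2\operatorname{tr}(g_t^\top C_{ii}g_tC_{jj})\le4\eta^2\langle\nu_i\nu_j^\top,g_t\rangle\le1/16.$$
For such $z$ we have $\min_{\rho\ge0}[(1-z)\rho-\ln(1+\rho)]=z+\ln(1-z)\ge-z^2$. Hence
$$\min f_{t+1}\ge\min f_t+\eta\langle g_t,(M_t)_{ij}\rangle-z^2\ge\min f_t+\eta\langle Y_t,g_t\rangle.$$
We have $\min f_1\ge-nL\ln 2$. Since $g_t\le\ell_t$, we also have $\min f_{T+1}\le\eta\,\mathrm{OPT}$. Summing over $t$,
$$\sum_t\langle Y_t,g_t\rangle\le\mathrm{OPT}+\frac{nL\ln2}{\eta}.\tag{2}$$
The entries of $Y_t$ sum to $1-\epsilon/2$, so by (1) the left side is at least $(1-\epsilon/2)\mathrm{ALG}$. This gives $\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+(16\ln2)\,nL/\epsilon$.

It remains to account for approximate optimization. The function $f_t$ is strongly convex with inverse polynomial modulus, so the ellipsoid method finds $Y_t$ to entrywise $\ell_1$ error $1/(4T)$ in polynomial time. We predict from this approximation. Inequality (2) holds for any $g_t$ with $0\le g_t\le\ell_t$, and the application of (1) loses at most $1/(2T)$ per round. The bound on $\mathrm{ALG}$ grows by at most $1$, which the constant $12$ absorbs. ∎

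## 4 An algorithm with almost linear running time

In this section, time counts real arithmetic operations. Sampling a Gaussian has unit cost, and diagonalizing a symmetric $L\times L$ matrix costs $O(L^3)$.

**Theorem 3.** *Let $\epsilon\in(0,1]$, and let $h$ be an integer with $1\le h\le\log_2T$. There is a randomized learner that, against any adaptive adversary, satisfies*
$$\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+\frac{nL}{\epsilon}(\log LT)^{O(h)}$$
*on every prefix of the game, with probability at least $1-T^{-2}$. Its total running time is*
$$T^{1+3/h}\,L^6\,\epsilon^{-2}\,(\log LT)^{O(h)}.$$

Constant $h$ gives the statement in the introduction. For $L\le T$, taking $h=\lceil\sqrt{\log_2T}\rceil$ gives additive term $nLT^{o(1)}/\epsilon$ and amortized time $L^6\epsilon^{-2}T^{o(1)}$.

### 4.1 Keeping a sum of sparse matrices small

We first study a game that does not involve labels. It is played for $T$ rounds between a data structure and a user. In round $t$:

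1. The user names a set $S_t\subseteq[N]$ of at most $w$ coordinates.
2. The data structure returns a symmetric matrix $X_t$ supported on $S_t\times S_t$.
3. The user chooses a symmetric matrix $A_t$, supported on $S_t\times S_t$, with $\langle X_t,A_t\rangle\le0$.

**Lemma 1.** *Let $\sigma>0$, $\tau\ge1$ and $1\le h\le\log_2T$. Put $\Lambda=\ln(10NhT)$ and $K=8(2\Lambda)^h$. There is a randomized data structure, with total running time $O(h\Lambda^2w^2\tau^2T^{1+3/h})$, for which the following holds with probability at least $1-T^{-2}$ against any adaptive user. For every $t$ such that*
$$\sum_{s\le t}A_s^2\preceq\sigma^2I\qquad\text{and}\qquad\Bigl\|\sum_{s\le t}|A_s|\Bigr\|\le\tau\sigma,\tag{3}$$
*we have $\bigl\|\sum_{s\le t}A_s\bigr\|\le K\sigma$.*

The user's choices may depend on our sketches, so we need a sketching bound that holds uniformly. We derive it from the following known result.

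> **Theorem** (Gordon, 1988; in this form, Liaw et al., 2017). Let $\Gamma$ be an $m\times k$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $\mathcal T$ be a subset of the unit ball of $\mathbb R^m$. With probability at least $1-2e^{-u^2}$,
> $$\sup_{x\in\mathcal T}\bigl|\,\|x^\top\Gamma\|-\|x\|\,\bigr|\le\frac{C}{\sqrt k}\Bigl(\mathbb E\sup_{x\in\mathcal T}\langle\gamma,x\rangle+u\Bigr).$$
> Here $\gamma$ is a standard Gaussian vector and $C$ is an absolute constant.

**Lemma 2.** *Fix $W\in\mathbb R^{m\times m}$ and $\alpha,p\in(0,1/2)$. Let $\Gamma$ be as above, with $k\ge C'\alpha^{-2}\ln(m/p)$ for a suitable absolute constant $C'$. With probability at least $1-p$, every matrix $P$ with $m$ columns satisfies*
$$\bigl|\,\|PW\Gamma\|_F-\|PW\|_F\,\bigr|\le\alpha\,\bigl\||P|\bigr\|\,\|W\|_F.$$

*Proof.* Let $W_q$ be the rows of $W$, and put $\omega_q=\|W_q\|$. Apply the theorem to the convex hull of the vectors $\pm W_q/\omega_q$ with $\omega_q\neq0$. For this set, the expected supremum is at most $\sqrt{2\ln(2m)}$. By homogeneity, every $z\in\mathbb R^m$ then satisfies
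$$\bigl|\,\|z^\top W\Gamma\|-\|z^\top W\|\,\bigr|\le\alpha\sum_q|z_q|\,\omega_q.$$
Apply this to each row of $P$. The vectors of row norms of $PW\Gamma$ and $PW$ are at Euclidean distance at most $\alpha\||P|\omega\|$, and $\|\omega\|=\|W\|_F$. ∎

*Proof of Lemma 1.* Internally, we replace $A_t$ by $A_t\oplus(-A_t)$. This doubles the dimension and the support size, preserves (3), and gives every partial sum a symmetric spectrum. A linear constraint on $A_t\oplus(-A_t)$ is a linear constraint on $A_t$, so it suffices to treat the doubled matrices. We continue to call them $A_t$. Set
$$B=\lceil T^{1/h}\rceil,\qquad\theta=\frac1{100B},\qquad\eta_l=\frac1{4\sigma(2\Lambda)^{l-1}}.$$

**The state.** There are levels $l=1,\dots,h$. Level $l$ divides time into consecutive *blocks* of $B^l$ rounds, and each block into $B$ *sub-blocks* of $B^{l-1}$ rounds. Thus the sub-blocks of level $l$ are the blocks of level $l-1$.

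Consider one level, and drop its index. Let $b$ be the number of finished sub-blocks in its current block. Let $\mathcal F$ be the set of rounds in those sub-blocks, and let $\mathcal C$ be the set of rounds played so far in the current sub-block. Define
$$H=\sum_{s\in\mathcal F}(\eta A_s-4\eta^2A_s^2),\qquad Z=\eta\sum_{s\in\mathcal C}A_s,\qquad D=\eta^2\sum_{s\in\mathcal C}A_s^2.$$

Let $p$ be a Taylor polynomial of $e^{x/2}$, of degree $O(\Lambda)$, with $|p(x)^2e^{-x}-1|\le\theta$ for $|x|\le2\Lambda$. At the start of every sub-block, the level *rebuilds*: it draws a fresh $2N\times k$ Gaussian matrix $\Gamma$ and sets
$$V=W\Gamma,\qquad\text{where }W=p(H).$$
During the sub-block it maintains $U=ZV$.

There are at most $2hT$ rebuilds. Choose $k=O(\tau^2B^2\Lambda)$ so that, with probability at least $1-T^{-2}$, Lemma 2 holds with $\alpha=\theta/\tau$ at all of them. This is possible because each $\Gamma$ is independent of its $W$. From now on we assume this event, and consider only times at which (3) holds. Note that (3) at one time implies (3) at all earlier times.

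**The potential.** For each level, let
$$G=I+Z+2Z^2-2D=\tfrac78I+2\bigl(Z+\tfrac14I\bigr)^2-2D,\qquad F=\operatorname{tr}(V^\top GV).$$
By (3) we have $D\preceq I/16$, so $G\succeq\frac34I$ and $F\ge0$. The total potential is
$$\Phi=\sum_{l=1}^he^{-b_l/B}F_l.$$
Adding $A_t$ to the current sub-block changes $Z^2-D$ by $\eta(ZA_t+A_tZ)$, since the terms in $A_t^2$ cancel. So $\Phi$ changes by exactly $\langle X,A_t\rangle$, where
$$X=\sum_{l=1}^he^{-b_l/B}\,\eta_l\bigl(V_lV_l^\top+2U_lV_l^\top+2V_lU_l^\top\bigr).$$
We return the restriction of $X$ to $S_t\times S_t$ as $X_t$. The user's move therefore never increases $\Phi$.

**Finishing a sub-block.** After each round, we process the levels whose sub-block has just finished, in increasing order. We maintain the following invariants:

(a) $\Phi$ is at most $3N$ times the number of blocks opened so far. In particular, $\Phi\le3NhT$.

(b) At every level $l$, $\|H\|\le2\Lambda$ and $\bigl\|\sum_{s\in\mathcal F}A_s\bigr\|\le1/\eta_{l+1}$.

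When a block opens, $H=Z=D=0$ and $F=\|\Gamma\|_F^2\le(1+\theta)^2\,2N\le3N$. Discarding the previous block removes a nonnegative term from $\Phi$. So opening a block preserves both invariants.

Now suppose a sub-block of level $l$ finishes. We first observe that $\|Z\|\le1$. For $l=1$, this follows from $\|A_t\|\le\sigma$. For $l>1$, it is invariant (b) for the block of level $l-1$ that has just been completed.

Since $e^x\le1+x+x^2$ for $x\le1$, and $(Z-4D)^2\preceq2Z^2+32D^2\preceq2Z^2+2D$, we get $e^{Z-4D}\preceq G$. The new exponent is $H'=H+Z-4D$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$, gives
$$\operatorname{tr}e^{H'}\le\operatorname{tr}(e^HG).\tag{4}$$

Next we compare the right side of (4) with $F$. Let $P_0$ be the vertical stack of the matrices $\eta A_s$ for $s\in\mathcal C$, so that $P_0^\top P_0=D$. Then
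$$F=\tfrac78\|V\|_F^2+2\bigl\|(Z+\tfrac14I)V\bigr\|_F^2-2\|P_0V\|_F^2.$$
Each $P\in\{I,\ Z+\frac14I,\ P_0\}$ has $\|P\|\le5/4$ and, by (3), $\||P|\|\le\tau$. For $P_0$, the second bound uses that $\sum_s|A_s|^2\le(\sum_s|A_s|)^2$ entrywise. Lemma 2 therefore gives
$$\bigl|\,\|PV\|_F^2-\|PW\|_F^2\,\bigr|\le3\theta\|W\|_F^2$$
for all three. Consequently
$$|F-\operatorname{tr}(W^2G)|\le15\theta\|W\|_F^2\le20\theta\operatorname{tr}(W^2G).$$
By (b), $W^2\succeq(1-\theta)e^H$. Together with (4), this yields
$$F\ge(1-21\theta)\operatorname{tr}e^{H'}.\tag{5}$$

All terms of $\Phi$ are nonnegative, so $F\le e\Phi$. By (a) and (5), $\operatorname{tr}e^{H'}\le10NhT$, and hence $H'\preceq\Lambda I$. Using (3) once more,
$$\eta\sum_{s\in\mathcal F\cup\mathcal C}A_s\preceq\bigl(\Lambda+\tfrac14\bigr)I.$$
This sum has a symmetric spectrum, so its norm is at most $\Lambda+\frac14\le2\Lambda=\eta_l/\eta_{l+1}$. Also $\|H'\|\le\Lambda+\frac12\le2\Lambda$. This restores (b), including when the whole block has finished.

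If the block continues, the rebuild produces the new value
$$F'=\|p(H')\Gamma'\|_F^2\le(1+\theta)^3\operatorname{tr}e^{H'}\le\frac{(1+\theta)^3}{1-21\theta}\,F\le e^{1/B}F.$$
Since $b$ increases by one, $\Phi$ does not increase. This restores (a).

**The norm bound.** After round $t$ is processed, $\{1,\dots,t\}$ is either one full block of level $h$, or the disjoint union of the sets $\mathcal F$ of the $h$ levels. By (b),
$$\Bigl\|\sum_{s\le t}A_s\Bigr\|\le\sum_{l=1}^h\frac1{\eta_{l+1}}\le K\sigma.$$

**The running time.** Computing $X_t$ and updating $U$ involve $O(w)$ rows of $U$ and $V$. They cost $O(w^2k)$ per level in each round.

Since $p(0)=1$, the matrix $W$ is the identity on coordinates not yet used in the current block. The corresponding rows of $V$ are rows of $\Gamma$, and we sample them when they are first needed. The other rows are computed by $O(\Lambda)$ multiplications by $H$. At level $l$, each multiplication costs $O(B^lw^2k)$, using the stored matrices $A_s$.

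Level $l$ rebuilds once every $B^{l-1}$ rounds. The total time is thus $O(hT\cdot B\Lambda w^2k)$, which is the claimed bound. ∎

### 4.2 The learner

We use Lemma 1 with $N=6LT$ and $w=6L$, which determines $K$. The remaining parameters are
$$d=\frac{128K^2L}{\epsilon^2},\qquad v=4Ld,\qquad\sigma=\sqrt{2v},\qquad\tau=\frac{Lv}{\sigma}.$$
They satisfy $K\sigma=\epsilon d/4$ and $L^2\le v$.

**Copies.** Each item is represented by a succession of *copies*. In each round, the learner's loss $\bar\ell_t$ is charged to the current copies of both queried items. A copy expires once its total charge reaches $d$. A queried item with no current copy receives a new one. The number of copies is at most $2T$, and also at most
$$n+2\,\mathrm{ALG}/d.\tag{6}$$

A copy $c$ owns $3L$ coordinates of $\mathbb R^N$: it has $2L$ *frame coordinates* and $L$ *counter coordinates*. It stores two matrices.

- An isometry $J_c$ from $\mathbb R^L$ into the span of its frame coordinates. Initially $J_c$ is the inclusion onto the first $L$ of them.
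- A positive semidefinite matrix $\Sigma_c\in\mathbb R^{L\times L}$, initially zero.

For $y\in\mathbb R^L$, let $\operatorname{diag}_c(y)$ be the $N\times N$ diagonal matrix with $y$ on the counter coordinates of $c$ and zeros elsewhere.

**Algorithm 1 (round $t$).** Let $c,c'$ be the current copies of $i_t,j_t$. Define a linear map on $L\times L$ matrices by
$$\mathcal A_t(Q)=J_cQJ_{c'}^\top+J_{c'}Q^\top J_c^\top+\frac{\operatorname{diag}_c(Q\mathbf 1)+\operatorname{diag}_{c'}(Q^\top\mathbf 1)}{\sqrt L}.$$

1. Let $S_t$ consist of the coordinates of $c$ and $c'$, and obtain $X_t$.
2. Compute the matrix $Y_t$ such that $\langle Y_t,Q\rangle=\langle X_t,\mathcal A_t(Q)\rangle$ for all $Q$.
3. Predict from $Y_t$, as in Section 3.1. Observe $\ell_t$, and compute $\bar\ell_t$ and $g_t$.
4. Set $Q_t=\bar\ell_t\mathbf 1\mathbf 1^\top-g_t$, and submit $A_t=\mathcal A_t(Q_t)$.
5. Add $Q_tQ_t^\top$ to $\Sigma_c$, and add $Q_t^\top Q_t$ to $\Sigma_{c'}$.
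6. While $\Sigma_c$ has a unit eigenvector $f$ with eigenvalue $\lambda>v$, *retire* $f$. That is, with $e$ the basis vector of an unused frame coordinate of $c$, set
$$\Sigma_c\leftarrow\Sigma_c-\lambda ff^\top,\qquad J_c\leftarrow J_c(I-ff^\top)+ef^\top.$$
Do the same for $c'$.

By (1), $\langle X_t,A_t\rangle=\langle Y_t,Q_t\rangle\le0$, so step 4 is a legal move. Step 6 keeps $J_c$ an isometry. If a copy runs out of frame coordinates, the learner predicts arbitrarily for the rest of the game. We will see that this does not happen when Lemma 1 succeeds.

### 4.3 Bounding the loss and the running time

For a copy $c$ and a round $s$ that uses it, let $Q_s^c$ be $Q_s$ if $c$ represents $i_s$, and $Q_s^\top$ otherwise. Sums involving $Q_s^c$ run over the rounds that use $c$. Call time $t$ *good* if
$$\sum_{s\le t}\sum_b|Q^c_s(a,b)|\le v\qquad\text{for every copy }c\text{ and label }a.\tag{7}$$

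**Lemma 3.** *If time $t$ is good, then:*

*(i) For each copy, the vectors $f_1,f_2,\dots$ retired through round $t$ satisfy $\sum_rf_r(a)^2\le1$ for every label $a$. In particular, there are at most $L$ of them.*

*(ii) Condition (3) holds at time $t$.*

*Proof.* Fix a copy $c$, and let $\lambda_r$ be the eigenvalue retired with $f_r$. By steps 5 and 6,
$$\sum_{s\le t}Q_s^c(Q_s^c)^\top=\Sigma_c+\sum_r\lambda_rf_rf_r^\top.$$
The entries of $Q_s$ lie in $[-1,1]$, so by (7) the diagonal entries of the left side are at most $v$. Since $\lambda_r>v$, we get $\sum_rf_r(a)^2\le1$. Summing over $a$ bounds the number of retired vectors by $L$. This proves (i).

For (ii), note that $\sum_{s\le t}A_s^2$ is block diagonal. It has one block for the frame coordinates of each copy, and one entry for each counter coordinate. The entry for counter $a$ of copy $c$ is
$$\frac1L\sum_s\Bigl(\sum_bQ_s^c(a,b)\Bigr)^2\le\sum_s\sum_bQ_s^c(a,b)^2\le v.$$

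For the frame block, let $y_r=J_cf_r$, with $J_c$ taken just before $f_r$ is retired. A retirement changes $J_c$ only in the direction $f_r$, which lies in the kernel of the updated $\Sigma_c$. By induction, the frame block therefore equals
$$J_c\Sigma_cJ_c^\top+\sum_r\lambda_ry_ry_r^\top.$$
Each $y_r$ is a unit vector orthogonal to all later ranges of $J_c$, so these summands have mutually orthogonal ranges. After step 6 we have $\|\Sigma_c\|\le v$. One round adds at most $\|Q_s\|^2\le L^2\le v$ to this norm, so $\lambda_r\le2v$. The frame block thus has norm at most $2v=\sigma^2$.

It remains to bound $\sum_s|A_s|$. On the counter coordinates it is diagonal, with entries at most $v/\sqrt L$. Let $z$ be a vector supported on frame coordinates, and let $z_c$ be its part owned by $c$. If round $s$ uses $c$ and $c'$, then
$$\bigl|z^\top|A_s|\,z\bigr|\le2\|Q_s\|_F\|z_c\|\|z_{c'}\|\le\|Q_s\|_F\bigl(\|z_c\|^2+\|z_{c'}\|^2\bigr).$$
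By (7), $\sum_s\|Q_s^c\|_F\le Lv$ for every $c$. Hence $\|\sum_s|A_s|\|\le Lv=\tau\sigma$. ∎

*Proof of Theorem 3.* Assume that the event of Lemma 1 occurs. We show by induction that every time $t$ is good and satisfies
$$\Bigl\|\sum_{s\le t}A_s\Bigr\|\le K\sigma=\frac{\epsilon d}4.\tag{8}$$

Both claims are trivial for $t=0$. Suppose they hold at time $t-1$, and let $c$ be a copy used in round $t$. Its charge before this round is less than $d$. The entry of $\sum_{s<t}A_s$ at counter $a$ of $c$ is bounded by (8), so
$$\Bigl|\sum_{s<t}\sum_bQ_s^c(a,b)\Bigr|\le\sqrt L\cdot\frac{\epsilon d}4\le Ld.$$
Entrywise, $|Q_s|\le\bar\ell_s+g_s=2\bar\ell_s-Q_s$. Round $t$ itself contributes at most $L$ to the sum in (7). Therefore
$$\sum_{s\le t}\sum_b|Q_s^c(a,b)|\le2Ld+Ld+L\le v.$$
The sums for the other copies do not change, so time $t$ is good. Lemma 3(i) shows that the frame coordinates suffice. Lemma 3(ii) and Lemma 1 give (8) at time $t$, which completes the induction.

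Now fix a labeling $x$. We encode it as a vector $u\in\mathbb R^N$. For each copy $c$ of an item $i$, put the basis vector $e_{x_i}$ on the first $L$ frame coordinates of $c$. Put $f_r(x_i)$ on the coordinate introduced when $f_r$ was retired. All other entries of $u$ are zero.

By Lemma 3(i), each copy contributes at most $2$ to $\|u\|^2$. Also, $J_c^\top u=e_{x_i}$ at all times. This holds initially, and retiring $f$ replaces this vector by
$$(I-ff^\top)e_{x_i}+f(x_i)f=e_{x_i}.$$
Since $g_t\le\ell_t$, it follows that
$$\tfrac12u^\top A_tu=Q_t(x_{i_t},x_{j_t})\ge\bar\ell_t-\ell_t(x_{i_t},x_{j_t}).$$
Take $x$ optimal, sum over $t$, and use (6) and (8):
$$\mathrm{ALG}-\mathrm{OPT}\le\Bigl(n+\frac{2\,\mathrm{ALG}}d\Bigr)\frac{\epsilon d}4=\frac{32K^2nL}\epsilon+\frac\epsilon2\,\mathrm{ALG}.$$
Thus $\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+64K^2nL/\epsilon$, where $K=(\log LT)^{O(h)}$. The same argument applies to every prefix.

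Outside the data structure, a round costs $O(L^3+\log T)$. For the data structure,
$$w^2\tau^2=72L^5d=O(K^2L^6\epsilon^{-2}),$$
so Lemma 1 gives the stated running time. ∎

A doubling argument, given in Appendix A, removes the parameter $\epsilon$.

**Corollary 1.** *Without knowing $\mathrm{OPT}$, a polynomial time learner achieves regret $O(\sqrt{nL\cdot\mathrm{OPT}}+nL)$. For every constant $\delta>0$, a randomized learner achieves, with probability $1-O(1/T)$, regret $\tilde O(\sqrt{nL\cdot\mathrm{OPT}}+nL)$ and amortized time per round*
$$\tilde O\Bigl(L^6\bigl(1+\tfrac{\mathrm{OPT}}{nL}\bigr)T^\delta\Bigr).$$

## 5 Conclusion and open problems

We showed that efficient online local learning admits the first-order guarantee $(1+\epsilon)\mathrm{OPT}+O(nL/\epsilon)$, and that the exponent of $L$ in it is optimal under the planted clique conjecture. Up to a polylogarithmic factor, the guarantee can be met in amortized time $\mathrm{poly}(L/\epsilon)\,T^\delta$ per round.

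Theorem 3 loses logarithmic factors at each time scale, so it does not reach the exact bound of Theorem 2. We do not know whether that bound is possible in time sublinear in $n$. We also do not know whether the overheads in regret and time can both be polylogarithmic.

The factor $\epsilon^{-2}$ in the running time comes from the dimension of the sketches. Removing it would give near-optimal regret in almost linear time, for fixed $L$, however large $\mathrm{OPT}/n$ is.

## A Relegated proofs

*Proof of Corollary 1.* Theorems 2 and 3 give $\mathrm{ALG}\le(1+\epsilon)\mathrm{OPT}+\kappa/\epsilon$ on every prefix, with $\kappa=12nL$ and $\kappa=64K^2nL$ respectively. This implies $\mathrm{ALG}-\mathrm{OPT}\le\epsilon\,\mathrm{ALG}+\kappa/\epsilon$.

Play in epochs $q=0,1,\dots$. In epoch $q$, run a fresh learner with $\epsilon=2^{-q}$ and horizon $T$ until its loss reaches $4^q\kappa$. Its regret against the best labeling for that epoch is at most
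$$2^{-q}(4^q\kappa+1)+2^q\kappa\le3\cdot2^q\kappa.$$
The optimal losses of the epochs sum to at most $\mathrm{OPT}$. So, if $q^*$ is the last epoch, the total regret is at most $6\cdot2^{q^*}\kappa$.

Either $q^*=0$ or epoch $q^*-1$ was completed, so $4^{q^*}\le1+4\,\mathrm{ALG}/\kappa$. Therefore
$$\mathrm{ALG}-\mathrm{OPT}\le6\kappa+12\sqrt{\kappa\cdot\mathrm{ALG}}.$$
Solving for $\mathrm{ALG}$ gives regret $O(\sqrt{\kappa\cdot\mathrm{OPT}}+\kappa)$.

It also follows that every epoch has $\epsilon^{-2}=O(1+\mathrm{OPT}/\kappa)$. There are $O(\log T)$ epochs. Theorem 3 with $h=\lceil3/\delta\rceil$ and a union bound now give the running time and the success probability. ∎
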